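# The Minimax Cost of Safe Controller Tuning without a Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for safe controller tuning usually rest on a Lipschitz constant, a kernel norm bound, or a Gaussian process prior for the cost. We show that a linear plant with a finite-horizon quadratic cost needs none of these, and we determine how many experiments safe tuning then takes. Suppose that $d$ gains are tuned from noisy costs of $H$-step experiments, that a box of radius $r$ is known to be safe, and that a design model predicts the cost to within $\Delta\le\infty$. For accuracy $\epsilon$, noise level $\sigma\ge\epsilon$ and small failure probability $\delta$, the minimax number of experiments is

$$\Theta_d\Big(\frac{\sigma^2}{\epsilon^2}\,H^d\,\min\Big\{H\log\frac1r,\ \log\frac{\Delta}{\epsilon}\Big\}\,\log\frac1\delta\Big).$$

The minimum is the price of safety. It must be paid even when the design model happens to be exact. We also show that for the infinite-horizon LQR cost from one initial state, safe tuning can be impossible for a two-state plant, however accurate the design matrices are.

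## I. Introduction

Controllers designed on a model are often retuned on the hardware. Each trial returns a cost, and a poor choice of gains can cause damage. A safe tuning method must therefore predict the cost of gains it has not tried, and this requires prior knowledge. It matters both how little knowledge suffices and how many trials additional knowledge saves.

SafeOpt [1], applied to controllers in [2], assumes a Lipschitz constant and a bound on a reproducing kernel Hilbert space (RKHS) norm. Prajapat et al. [3] obtained guarantees on continuous domains, again under an RKHS bound. Fiedler et al. [4] argue that such bounds are rarely available, and base safety on a Lipschitz constant instead. Sampling-based uncertainty tubes [5] use a random model of the unknown function. All of these assumptions concern the unknown map from gains to cost.

Lau, Srivastava and Bopardikar [6] consider a black-box linear plant with an approximate design model. Their SafeSlope algorithm replaces the Lipschitz constant with posterior slope bounds, and their analysis bounds the information gain by that of the model discrepancy. The guarantees assume a Gaussian process (GP) sample on a finite grid, and there is no lower bound. Their problem is posed with an infinite horizon, while their simulations truncate it to 20 steps. That truncation is our starting point, because it makes the cost a polynomial in the gains.

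Policy gradient methods also solve LQR from cost values [7], [8]. Their step sizes depend on plant constants, and their global guarantees use the landscape of unrestricted state feedback. Structured controllers need not have such a landscape.

The **main contributions** are the following.

1) We give an algorithm, SafePoly, that safely finds the best reachable gains on a continuous domain. It needs no kernel, no Lipschitz constant, and no bound on the order or the matrices of the plant. Its analysis rests on a counting bound for adaptively chosen interpolation points.

2) We prove a matching lower bound for all randomized algorithms. This determines the price of safety and the worst-case value of a design model. We are not aware of an earlier minimax characterization of this problem.

3) We show why linearity and the finite horizon matter. Quadratic dynamics make the number of experiments exponential in $H$. The infinite-horizon scenario of [6] can be unsolvable, although it becomes solvable when the initial state excites every mode.

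## II. Problem Overview

### A. Motivating Scenario

Let $x\in\mathcal X=[-1,1]^d$ be the vector of gains. The closed loop and its cost are

$$z_{k+1}=A_k(x)z_k,\qquad J(x)=\mathbb E\sum_{k=0}^{H-1}\|C_k(x)z_k\|^2. \tag{1}$$

The matrices $A_k(x)$ and $C_k(x)$ are affine in $x$. The law of $z_0$ has finite second moments and does not depend on $x$. The matrices, this law, and the state dimension are all unknown.

For LQR with $u=-K(x)z$ and $K$ affine, take $A_k=A-BK(x)$ and let $C_k$ stack $Q^{1/2}$ and $R^{1/2}K(x)$. Static output feedback and PID control of strictly proper plants also have the form (1). Disturbances and references can be stored in $z_0$.

The vector $z_k$ has degree at most $k$ in $x$. Hence **$J$ is a nonnegative polynomial of total degree at most $2H$.**

### B. The Design Model

The low-fidelity model is a known function $\hat J$ that can be evaluated freely. As in [9], its quality is described by a known bound

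$$|J-\hat J|\le\Delta\quad\text{on }\mathcal X. \tag{2}$$

The value $\Delta=\infty$ describes a model that is absent or has not been validated.

### C. Problem Statement

Scale the cost so that the safety limit is $1$. We are given an initial safe box $S_0=[-r,r]^d$ with

$$J\le1-\epsilon\quad\text{on }S_0. \tag{3}$$

A cost is *admissible* if it satisfies (1)–(3). Let $\bar R_\epsilon$ be the connected component of $\{x\in\mathcal X:J(x)\le1-\epsilon\}$ containing $S_0$, and let $J^*_\epsilon=\min_{\bar R_\epsilon}J$. Unlike the reachable sets of [1], [6], this benchmark does not depend on a slope bound.

Experiment $t$ selects $x_t$ and returns $J(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. An algorithm may be adaptive and randomized. It stops after $N$ experiments and returns $\hat x$. It is *correct* if, for every admissible cost, with probability at least $1-\delta$ it stops and

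$$J(x_t)\le1\ \text{ for all }t\le N,\qquad J(\hat x)\le J_\epsilon^*+\epsilon. \tag{4}$$

Note that (4) implies $J(\hat x)\le1$.

Throughout, $r\le1/8$, $\epsilon\le1/16$, $\delta\le1/64$ and $\Delta\ge e\epsilon$. Define

$$\Lambda=\min\{H\log(1/r),\ \log(\Delta/\epsilon)\}\ge1 .$$

Positive constants $c_d,C_d$ depend only on $d$ and may change between occurrences. The Chebyshev polynomials of the first and second kinds are $T_n$ and $U_n$.

## III. Algorithms and Main Results

We first recall a sampling rule, then describe the confidence bounds that SafePoly uses with it, and then state the guarantees.

### A. Safe Sampling with Confidence Bounds

Given bounds $\ell\le J\le u$, every point with $u\le1$ is safe. The rule of [3] samples any such point at which $u-\ell\ge\epsilon$, and stops when none remains. We use this rule and the connectedness argument that accompanies it.

Existing analyses do not give the right rate here. When $\Delta=\infty$, admissible costs can have slopes exponential in $H$. With a suitably scaled polynomial kernel, the standard bound on the information gain is of order $H^d\Lambda$, up to logarithms. The guarantee of [3] then involves the *square* of this quantity, because its confidence multiplier also grows with the information gain.

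### B. The SafePoly Algorithm

Let $Z\subset\mathcal X$ be the tensor grid of the zeros of $T_{4H}$. Set

$$\eta=\frac{\epsilon}{6\cdot2^{d/2}},\qquad \Omega=\min\Big\{\frac\Delta\eta,\ (4H+1)^{d/2}\Big(\frac2r\Big)^{2H}\Big\},$$

$$\bar M=(4H)^d(1+d+2\log\Omega),\qquad m=\Big\lceil\frac{2\sigma^2}{\eta^2}\log\frac{2\bar M}{\delta}\Big\rceil .$$

To *measure* $x$ is to run $m$ experiments there and record their mean $\bar y(x)$. As in set-membership estimation [10], we keep all models consistent with the data:

$$\mathcal F=\{p:\ \deg p\le2H,\ \ |p-\hat J|\le\Delta\text{ on }Z,\ \ |p-\bar y|\le\eta\text{ at all measured points}\}.$$

**Algorithm 1 (SafePoly).**

1. Measure every point of $rZ\subset S_0$.
2. Update $\mathcal F$. If it is empty, return $0$. Otherwise set $u(x)=\max_{p\in\mathcal F}p(x)$ and $\ell(x)=\min_{p\in\mathcal F}p(x)$.
3. If some $x\in\mathcal X$ has $u(x)\le1$ and $u(x)-\ell(x)\ge\epsilon$, measure any such point and go to Step 2.
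4. Return $\hat x\in\arg\min_{\mathcal X}u$.

After Step 1, $\mathcal F$ is a compact polytope. Thus $u$ and $\ell$ are continuous, and each of their values is given by a linear program.

### C. Theoretical Results

**Theorem 3.1 (SafePoly Guarantees).** *SafePoly is correct. On every run,*

$$N\le\bar Mm\le C_d\,H^d\Lambda\Big(1+\frac{\sigma^2}{\epsilon^2}\log\frac{H\Lambda}{\delta}\Big).$$

The proof is in the Appendix. Each point is measured only to an accuracy proportional to $\epsilon$, independently of $H$. In a general linear model, extrapolation can amplify such errors by about the square root of the model dimension [11]. The next theorem shows that polynomials avoid this loss, in whatever order the safety constraint presents the points. It bounds a uniform-norm analogue of the eluder dimension [12].

Let $\Pi_D$ denote the polynomials of degree at most $D$ in each variable.

**Theorem 3.2 (Counting Bound).** *Let $D\ge1$ and $\Omega\ge1$, and let $Z$ be the tensor grid of the zeros of $T_{2D}$. Suppose that $x_1,\dots,x_M\in\mathcal X$ and $p_1,\dots,p_M\in\Pi_D$ satisfy*

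$$|p_j|\le\Omega\text{ on }Z,\qquad |p_j(x_i)|\le1\text{ for }i<j,\qquad |p_j(x_j)|\ge3\cdot2^{d/2}.$$

*Then $M\le(2D)^d(d+2\log\Omega)$.*

*Proof.* Let $\mu_0$ be the uniform probability measure on $Z$. In one variable, $1,\sqrt2T_1,\dots,\sqrt2T_{2D-1}$ are orthonormal for $\mu_0$. Let $\phi$ be the vector formed by the corresponding tensor basis of $\Pi_{D-1}$.

For $e\in\{0,1\}^d$, let $P_e$ be the product of $T_D$ over the coordinates selected by $e$. The entries of $\chi=(P_e\phi)_e$ form a basis of $\Pi_{2D-1}$. For a finite positive measure $\mu$ on $\mathcal X$, put

$$G(\mu)=\int\phi\phi^\top d\mu,\qquad\Gamma(\mu)=\int\chi\chi^\top d\mu .$$

Fischer's inequality bounds the determinant of a positive semidefinite matrix by the product of the determinants of its diagonal blocks. Since $|P_e|\le1$, each of the $2^d$ diagonal blocks of $\Gamma(\mu)$ is at most $G(\mu)$. Therefore

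$$\det\Gamma(\mu)\le(\det G(\mu))^{2^d}. \tag{5}$$

We have $G(\mu_0)=I$. In one variable, the components of $T_D$ and $\sqrt2T_DT_k$ $(1\le k<D)$ orthogonal to $\Pi_{D-1}$ are $T_D$ and $T_{D+k}/\sqrt2$. They are mutually orthogonal, with squared norms at least $1/4$. So $\det\Gamma(\mu_0)\ge4^{-D}$ when $d=1$. Taking Kronecker products gives

$$\det\Gamma(\mu_0)\ge2^{-d(2D)^d}. \tag{6}$$

We now construct measures $\nu_j$ supported on $\{x_1,\dots,x_j\}$, starting from $\nu_0=0$. Write

$$G_j=G(\mu_0+\nu_j),\qquad\Gamma_j=\Gamma(\Omega^{-2}\mu_0+\nu_j),\qquad\Phi_j=\log\det\Gamma_j-2^d\log\det G_j.$$

By (5) and $\Omega\ge1$, we have $\Phi_j\le0$. By (6), $\Phi_0\ge-(2D)^d(d+2\log\Omega)$.

Given $\nu_{j-1}$, set

$$\lambda=\phi(x_j)^\top G_{j-1}^{-1}\phi(x_j)>0,\qquad\lambda'=\chi(x_j)^\top\Gamma_{j-1}^{-1}\chi(x_j).$$

The polynomial $q=\phi(x_j)^\top G_{j-1}^{-1}\phi$ satisfies $q(x_j)=\int q^2\,d(\mu_0+\nu_{j-1})=\lambda$. Since $p_jq\in\Pi_{2D-1}$, the Cauchy–Schwarz inequality and the hypotheses give

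$$9\cdot2^d\lambda^2\le(p_jq)(x_j)^2\le\lambda'\int p_j^2q^2\,d(\Omega^{-2}\mu_0+\nu_{j-1})\le\lambda'\lambda. \tag{7}$$

Obtain $\nu_j$ by adding mass $2^{-d}/\lambda$ at $x_j$. The rank-one determinant formula yields

$$\Phi_j-\Phi_{j-1}=\log\big(1+2^{-d}\lambda'/\lambda\big)-2^d\log(1+2^{-d})\ge\log10-1>1 .$$

Summing over $j$ proves the claim. ∎

**Remark 3.1.** Inequality (7) compares Christoffel functions of two degrees, an idea from the work of Bos and Vianello on polynomial meshes [13]. Mesh constructions such as [14], [15] select points from a set known in advance. Here the set is revealed by the measurements, and the potential $\Phi_j$ handles this adaptivity.

**Theorem 3.3 (Lower Bound).** *Suppose $H\ge C_d$ and $\Delta\ge C_d\epsilon$. There is a design model $\hat J$, itself an admissible cost, such that every correct algorithm satisfies*

$$\mathbb E N\ge c_d\,H^d\Lambda\,\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\qquad\text{when }J=\hat J.$$

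*This remains true if correctness is required only for time-varying single-input plants of order three under static output feedback, or only for time-invariant closed loops of order $3H$.*

The proof is in the Appendix. Theorems 3.1 and 3.3 together give the minimax rate.

**Corollary 3.1 (Minimax Cost of Safe Tuning).** *Under the hypotheses of Theorem 3.3, let $\sigma\ge\epsilon$ and $\delta\le1/(H\Lambda)$. The least expected number of experiments of a correct algorithm, in the worst case over $\hat J$ and $J$, is*

$$\Theta_d\big(H^d\Lambda\,\sigma^2\epsilon^{-2}\log(1/\delta)\big).$$

The factor $\Lambda$ is due to safety alone. By the Ehlich–Zeller inequality [16], applied in each coordinate, $\max_{\mathcal X}|p|\le2^{d/2}\max_Z|p|$ for $p\in\Pi_{2H}$. An algorithm allowed unsafe experiments can therefore measure the $(4H)^d$ points of $Z$ and obtain $u-\ell\le\epsilon/3$ everywhere.

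The corollary also gives the worst-case value of a design model. An unvalidated model saves nothing, even if it is exact, and the dependence on the horizon is then $H^{d+1}$. A validated model reduces the price of safety to $\log(\Delta/\epsilon)$ when that is smaller than $H\log(1/r)$.

**Remark 3.2.** The same rates hold if the noise is added to $\log J$, as in [6]. For Theorem 3.1, use $4m$ repetitions: an error of $\eta/2$ in $\log J$ at a safe point gives an error of at most $\eta$ in $J$. For Theorem 3.3, the proof compares only costs above $1/2$, where the logarithm is 2-Lipschitz.

## IV. A Two-State Example with Infinite Horizon

We return to the cost that motivates [6],

$$J_\infty(x)=\sum_{k\ge0}\big(\|z_k\|^2+u_k^2\big),\qquad z_{k+1}=Az_k+Bu_k,\quad u_k=-K(x)z_k .$$

Take two states, $B=(1,0)^\top$, $z_0=(1/\sqrt2,0)^\top$, $r=1/8$, $\epsilon=1/16$, and

$$K(x)=(k_1,k_2)=\Big(-\tfrac12+\tfrac14x^{(1)},\ 1+\tfrac1{10}x^{(2)}\Big).$$

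**Theorem 4.1 (Impossibility).** *Fix any tolerance $\theta\in(0,1)$ and let $\hat A=\operatorname{diag}(0,1-\theta/2)$. Consider all matrices $A$ whose entries are within $\theta$ of those of $\hat A$ and whose cost satisfies (3). No algorithm achieves (4) for all of them with a common failure probability $\delta<1/2$, however many experiments it uses.*

*Proof.* For $A=\hat A$, the second state stays at zero and the cost is

$$J_0=\frac{1+k_1^2}{2(1-k_1^2)}.$$

This is below $0.9$ on $S_0$, and its reachable minimum is $17/30$, at $k_1=-1/4$.

Let $b(x)=0.55k_2-1-k_1$ and $W=\{x\in\mathcal X:b(x)\le0\}$. On $S_0$ we have $b>0.01$. Outside $W$ we have $k_1<-0.395$, so $J_0>0.68>17/30+\epsilon$. On this plant, a correct algorithm therefore returns a point of $W$ with probability at least $1-\delta$.

For $0<\beta\le\theta/2$, consider

$$A_\beta=\begin{bmatrix}0&0\\0.55\beta&1+\beta\end{bmatrix},\qquad F=A_\beta-BK(x),$$

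and call the cost $J_\beta$. Then $\det(I-F)=\beta b(x)$. On $W$, the matrix $F$ thus has a real eigenvalue of at least $1$. Since $z_0$ and $Fz_0$ span $\mathbb R^2$, we get $J_\beta=\infty$ on $W$.

As $\beta\to0$, uniformly on compact subsets of $\mathcal X\setminus W$, the eigenvalues of $F$ satisfy

$$\lambda_1=-k_1+O(\beta),\qquad1-\lambda_2=\frac{\beta b(x)}{1-\lambda_1}.$$

The component of $z_0$ in the slow mode is $(F-\lambda_1I)z_0/(\lambda_2-\lambda_1)=O(\beta)$. Its total energy is $O(\beta^2/(1-\lambda_2))=O(\beta)$. The fast mode converges in $\ell^2$ to the trajectory of $\hat A$. Hence $J_\beta\to J_0$ uniformly on those compact sets. In particular, $J_\beta$ satisfies (3) for small $\beta$.

Put $x_{N+1}=\hat x$, and let $\tau$ be the first index with $x_\tau\in W$. On $\{\tau<\infty\}$, the likelihood ratio between $J_\beta$ and $J_0$ of the observations before $\tau$ tends to $1$. Fatou's lemma gives

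$$\liminf_{\beta\to0}\mathbb P_\beta(\tau<\infty)\ge\mathbb P_0(\tau<\infty)\ge1-\delta .$$

Correctness requires $\mathbb P_\beta(\tau<\infty)\le\delta$, so $\delta\ge1/2$. ∎

This does not contradict the theorems of [6], which assume a GP sample. It shows that accuracy of the design matrices cannot replace that assumption.

## V. Discussion and Extensions

### A. Infinite Horizon with Full Excitation

The obstruction in Theorem 4.1 is a barely excited mode. Consider instead a time-invariant LQR cost $J_\infty$ with $K(x)$ affine, $Q\succeq qI$, and $\Sigma=\mathbb Ez_0z_0^\top\succeq sI$. Suppose (3) holds and $\kappa=1/(qs)$ is known.

**Corollary 5.1.** *In this setting, (4) can be achieved with probability $1-\delta$ within the bound of Theorem 3.1, with $\Delta=\infty$ and $H=O_d(\kappa\log(\kappa/\epsilon))$. On that event every tested gain is stabilizing.*

*Proof.* Let $\eta$ be the tolerance of SafePoly for accuracy $\epsilon/2$. Put $L=\lceil e\kappa\rceil$ and $H=L\lceil\log(4\kappa^2/\eta)\rceil$. Condition (3) implies $\kappa>1$, so $H>L$.

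Let $J_H$ be the truncated cost. Suppose $J_H(x)\le1$, and write $F=A-BK(x)$. Then

$$\sum_{k<H}\|F^k\|_{\rm F}^2\le\kappa,\qquad\|Q+K^\top RK\|\le1/s,\qquad\|\Sigma\|\le1/q .$$

Some $k_0\in\{1,\dots,L\}$ therefore has $\|F^{k_0}\|^2\le1/e$. Splitting the tail into blocks of length $k_0$ gives

$$0\le J_\infty(x)-J_H(x)\le\kappa\sum_{k\ge H}\|F^k\|_{\rm F}^2\le2\kappa^2e^{-H/L}\le\eta/2 .$$

Run SafePoly with accuracy $\epsilon/2$, safety limit $1-\epsilon/2$, and $4m$ repetitions. With probability $1-\delta$, all averaged noise terms are at most $\eta/2$. By induction, $J_H$ then stays in $\mathcal F$, and every tested point has $J_H\le1-\epsilon/2$ and $J_\infty\le1$. A finite cost implies stability because $Q,\Sigma\succ0$.

Since $J_H\le J_\infty$, the set $\bar R_\epsilon$ of $J_\infty$ lies in that of $J_H$. The proof of Theorem 3.1 gives $J_\infty(\hat x)\le J_\epsilon^*+\epsilon/2+\eta/2$. ∎

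### B. Nonlinear Plants

**Corollary 5.2.** *Let $d=1$ and $\Delta=\infty$. Allow the update in (1) to be any polynomial of degree two in $(z_k,x)$. For all sufficiently large $H$, every correct algorithm needs at least $c\,4^H\log(1/r)\,\sigma^2\epsilon^{-2}\log(1/\delta)$ expected experiments on some plant, where $c>0$ is absolute.*

The proof is at the end of the Appendix. A linear step raises the degree in $x$ by at most one, whereas a quadratic step can double it.

### C. Limitations

For $\delta>1/(H\Lambda)$, our upper and lower bounds differ by a logarithmic factor. We do not claim tightness for $\sigma\ll\epsilon$, for Corollary 5.1, or for time-invariant plants of known small order. The bounds count experiments only, and Step 3 of SafePoly is a nonconvex search in $d$ variables.

## VI. Conclusion

Linearity, a finite horizon and a safe box suffice for safe tuning from noisy costs. The number of experiments is governed by $H^d\Lambda$, where $\Lambda$ is the price of safety and the only place where the design model enters. The rate for time-invariant plants of fixed order remains open.

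## Appendix

### A. Proof of Theorem 3.1

*Number of experiments.* Suppose Step 3 selects $x$. Choose two members of $\mathcal F$ attaining $u(x)$ and $\ell(x)$, and let $p$ be their difference divided by $2\eta$. Then $p(x)\ge3\cdot2^{d/2}$. Also, $|p|\le1$ at all previously measured points, and $|p|\le\Delta/\eta$ on $Z$.

The measured points include $rZ$. Expand $p(r\,\cdot)$ in the orthonormal Chebyshev basis of $\Pi_{2H}$ for the uniform measure on $Z$. Cauchy–Schwarz gives $|p|\le(4H+1)^{d/2}$ on $S_0$.

A univariate polynomial of degree at most $D$ that is bounded by $1$ on $[-r,r]$ is bounded by $T_D(1/r)\le(2/r)^D$ on $[-1,1]$. Apply this along lines through the origin. It follows that $|p|\le\Omega$ on $Z$.

Theorem 3.2 with $D=2H$ now shows that at most $\bar M$ points are measured, including those of Step 1. Since $\log\Omega\le C_d\Lambda$, the bound on $N$ follows.

*Safety.* Each point is chosen before its own noise is drawn. By the Gaussian tail bound and a union bound, with probability at least $1-\delta$ all measured points satisfy $|\bar y-J|\le\eta$. On this event $J\in\mathcal F$ throughout, so $\ell\le J\le u$. Step 1 is safe by (3), and Step 3 is safe because $u(x)\le1$.

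*Optimality.* At termination, any $x\in\bar R_\epsilon$ with $u(x)\le1$ satisfies

$$u(x)<\ell(x)+\epsilon\le J(x)+\epsilon\le1 .$$

Hence $\bar R_\epsilon\cap\{u\le1\}$ is both open and closed in $\bar R_\epsilon$. It contains $rZ$, where $u\le J+2\eta<1$. By connectedness it equals $\bar R_\epsilon$. If $x^*$ minimizes $J$ on this set, then

$$J(\hat x)\le u(\hat x)\le u(x^*)<J^*_\epsilon+\epsilon.\qquad\blacksquare$$

### B. Proof of Theorem 3.3

We construct a cost whose safe set is a comb with about $H^{d-1}$ thin teeth. On each tooth we place about $H\Lambda$ perturbations, each of which could conceal either an unsafe region or a better controller. A correct algorithm must exclude every one of them. A single experiment gives only a bounded total amount of information about those whose regions it has not entered.

Put $n=\lfloor H/(32d)\rfloor$. By the hypotheses, we may take $n$ and $\Lambda$ larger than any required constant depending on $d$.

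**Lemma A.1 (Perturbations on a Line).** *There are $\rho\in[r,1/8]$ and a family $\mathcal P$ of at least $n^2\Lambda/(160H)$ univariate polynomials of degree at most $4n$ with the following properties. Let $\zeta(s)=\min\{1,2\rho/|s|\}^{4n}$, with $\zeta(0)=1$.*

(i) *Each $p\in\mathcal P$ satisfies $2\le\max_{[-1,1]}|p|\le e^{\Lambda/8}$.*

(ii) *For $|s|\le1$, $\ \sum_pp(s)^4\mathbf 1\{|p(s)|<2\}\le C$, an absolute constant.*

(iii) *For $|s|\le1$, $\ \sum_p(p(s)\zeta(s))^4\le n^2e^{-n/25}$.*

*Proof.* Let $\omega(y)=y^nU_{n-1}(y)/n$. For $0<y<1$, the bound $|U_{n-1}(y)|\le\min\{n,(1-y^2)^{-1/2}\}$ gives

$$|\omega(y)|\le y^n,\qquad\omega(y)^2\le\frac1{2n^2\log(1/y)}. \tag{8}$$

For $y\ge1$,

$$1+\frac{n^2}3(y-1)\le\omega(y)\le\min\big\{(2y)^{2n},\ e^{2n\sqrt{2(y-1)}}\big\}. \tag{9}$$

The lower bound holds because $\omega$ is convex on $[1,\infty)$, with $\omega(1)=1$ and $\omega'(1)=n+(n^2-1)/3$. The upper bound follows from $\omega(\cosh t)\le e^{2nt}$ for $t\ge0$.

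If $y\ge1$ and $\omega(y)<2$, then (9) gives $n^2\log y<3$. Together with (8), this shows

$$\omega(y)^4\mathbf 1\{|\omega(y)|<2\}\le\frac{160}{1+(n^2\log y)^2}\qquad(y>0). \tag{10}$$

*Case 1: $\Lambda\ge5H$.* Take $\rho=e^{-\Lambda/H}\in[r,1/8]$. For each integer $i\ge0$ with $a_i:=4\rho e^{i/n^2}\le1/2$, let $p_i(s)=\omega(s^2/a_i^2)$. There are at least $n^2(\Lambda/H-\log8)\ge n^2\Lambda/(2H)$ such indices.

By (9), $p_i(1)\ge2$ and $|p_i|\le\rho^{-4n}\le e^{\Lambda/8}$ on $[-1,1]$. This is (i). For $s\ne0$, the numbers $n^2\log(s^2/a_i^2)$ are spaced by $2$, so (10) gives (ii). At $s=0$ all terms vanish.

If $|s|\le a_i$, then (8) gives $|p_i|\zeta\le(2\rho/a_i)^{2n}$. If $|s|>a_i$, then (9) and $2\rho/a_i\le1/2$ give

$$|p_i|\zeta\le\big(2(2\rho/a_i)^2\big)^{2n}\le(2\rho/a_i)^{2n}.$$

The sum in (iii) is therefore at most $2^{-8n}\sum_{i\ge0}e^{-8i/n}\le n^2e^{-n/25}$.

*Case 2: $\Lambda<5H$.* Take $\rho=1/8$ and $b=\Lambda/(40H)<1/8$. For each integer $i\ge0$ with $c_i:=3/4+i/(n^2b)\le1$, let

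$$p_i(s)=\omega(y_i(s)),\qquad y_i(s)=1+\frac{b^2-(s-c_i)^2}4\in(0,2).$$

The number of indices is at least $n^2b/4=n^2\Lambda/(160H)$ and at most $n^2$.

By (9), $1+n^2b^2/12\le\max|p_i|\le e^{2nb}$. Since $\Lambda/(2560d)\le nb\le\Lambda/16$, property (i) holds for large $\Lambda$. Next,

$$n^2|\log y_i(s)|\ge\frac{n^2}2|y_i(s)-1|\ge\frac{n^2b}8\min_\pm|c_i-(s\pm b)| .$$

The numbers $n^2bc_i$ are spaced by $1$, so (10) gives (ii).

For $|s|\le1/2$ we have $y_i\le1-3/256$, and hence $|p_i|\le e^{-n/100}$. For $|s|>1/2$ we have $|p_i|\zeta\le e^{n/4}2^{-4n}\le e^{-n/100}$. This gives (iii). ∎

We now pass to $d$ dimensions. Write $x=(s,v)$ with $v\in[-1,1]^{d-1}$, and define

$$g(x)=\frac1d\Big(\frac s\rho\Big)^{8n}\sum_{j=1}^{d-1}T_n(v_j)^2,\qquad J_0=1-3\epsilon+\epsilon g,\qquad\hat J=J_0 .$$

Let $l_1,\dots,l_n$ be the Lagrange polynomials at the zeros $\xi_1,\dots,\xi_n$ of $T_n$. For $\iota\in\{1,\dots,n\}^{d-1}$, put $L_\iota(v)=\prod_jl_{\iota_j}(v_j)$. When $d=1$, this means $g=0$ and $L_\iota=1$. Let $\Psi$ consist of all products $\psi(x)=p(s)L_\iota(v)$ with $p\in\mathcal P$. Then

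$$|\Psi|\ge c_dH^d\Lambda. \tag{11}$$

**Lemma A.2 (Information in One Experiment).** *If $|s|\le2\rho$, then $\psi(x)^2\le1/4$ for every $\psi\in\Psi$. If $J_0(x)\le1$, then*

$$\sum_{\psi\in\Psi}\psi(x)^4\mathbf 1\{|\psi(x)|<1\}\le C_d .$$

*Proof.* We use $\sum_il_i=1$ and the two formulas

$$l_i(t)=\frac1n\Big(1+2\sum_{k=1}^{n-1}T_k(\xi_i)T_k(t)\Big)=\frac{T_n(t)}{T_n'(\xi_i)(t-\xi_i)} .$$

The first gives $|l_i|\le2$ on $[-1,1]$. The zeros are at least $4/n^2$ apart and $|T_n'(\xi_i)|\ge n$. So the second gives $|l_i(t)|\le n|T_n(t)|$ for every index except that of one nearest zero.

If $|s|\le2\rho$, Lemma A.1(iii) yields $\sum_\psi\psi^4\le2^{4d}n^{d+1}e^{-n/25}\le1/16$. This proves both claims in that region.

Now suppose $|s|>2\rho$ and $J_0(x)\le1$. Then $g(x)\le3$, so $|T_n(v_j)|\le\sqrt{3d}\,2^{-4n}\zeta(s)$ for every $j$. Let $\iota^*$ index the nearest zeros. For $\iota\ne\iota^*$,

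$$|L_\iota(v)|\le2^d\sqrt{3d}\;n\,2^{-4n}\zeta(s).$$

By (iii), these indices contribute at most $1$ to the sum for large $n$. Since $\sum_\iota L_\iota=1$, we also have $1/2\le L_{\iota^*}(v)\le2$. For $\iota^*$, the condition $|\psi|<1$ thus implies $|p|<2$, and (ii) bounds the remaining contribution by $16C$. ∎

For $\psi\in\Psi$, put $\alpha=\sqrt{1-3\epsilon}>0.9$ and define

$$W_\psi=\{|\psi|\ge1\},\qquad J^+=J_0+4\epsilon\psi^2,\qquad J^-=(\alpha-2\epsilon\psi^2)^2+\epsilon g .$$

**Lemma A.3 (The Alternatives).** *The costs $J_0$ and $J^\pm$ are admissible and are realized in both plant classes of Theorem 3.3. Moreover:*

(i) *Outside $W_\psi$, $|J^\pm-J_0|\le4\epsilon\psi^2$.*

(ii) *Every point of $W_\psi$ is unsafe for $J^+$.*

(iii) *Every output outside $W_\psi$ violates (4) for $J^-$.*

*Proof.* Claims (i) and (ii) are immediate from the definitions.

On $S_0$ we have $g\le1$ and $\psi^2\le1/4$, so all three costs satisfy (3). Lemma A.1(i) gives (2), because for large $\Lambda$,

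$$|J^\pm-J_0|\le8\epsilon\max_{\mathcal X}\psi^4\le2^{4d+3}\epsilon e^{\Lambda/2}\le\epsilon e^\Lambda\le\Delta .$$

For (iii), write $\psi=pL_\iota$. Move from the origin within $\{s=0\}$ to $v=(\xi_{\iota_j})_j$. Then vary $s$ toward a point with $|p|\ge2$, stopping when $\psi^2$ first equals $2$. Along this path $g=0$ and $J^-\le\alpha^2<1-\epsilon$. The reachable minimum of $J^-$ is therefore at most $(\alpha-4\epsilon)^2$. Outside $W_\psi$,

$$J^-\ge(\alpha-2\epsilon)^2=(\alpha-4\epsilon)^2+2\epsilon(2\alpha-6\epsilon)>(\alpha-4\epsilon)^2+\epsilon .$$

It remains to realize the costs. Each is a sum of at most $d+1$ squares. Each squared term is an affine function of a product of univariate polynomials in the gains.

Use the state $(1,a,b)$, initially $(1,1,0)$. Horner's rule multiplies $a$ by $\sum_{k=0}^Dq_k(x^{(j)})^k$ in $D+2$ steps:

- Set $b\leftarrow q_Da$.
- For $k=D-1,\dots,0$, set $b\leftarrow x^{(j)}b+q_ka$.
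- Set $a\leftarrow b$.

Each step is linear in the state and in one scalar input $x^{(j)}b$. This input is the static output feedback $x^\top y$, where the measured output $y$ has $b$ in coordinate $j$ and zeros elsewhere. When a product is complete, one more step emits the required affine function of $a$ as the cost output and resets $a\leftarrow1$. At all other times the cost output is zero.

We have $\deg\psi^2\le2(d+3)n$, and each of the $d-1$ terms of $g$ is the square of a product of degree $5n$. The computation thus takes at most $15dn\le H$ steps. Keeping a separate copy of the state for each time gives a time-invariant block-shift realization of order $3H$. ∎

*Proof of Theorem 3.3.* Fix a correct algorithm, and write $\mathbb P_0,\mathbb P_\pm$ for its laws under $J_0,J^\pm$. We may assume $\mathbb E_0N<\infty$.

Fix $\psi$, put $x_{N+1}=\hat x$, and let $V=\{J_0>1\}$. Let $\tau$ be the first index with $x_\tau\in W_\psi\cup V$, or $N+1$ if there is none. Consider the events

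$$E_+=\{\tau<\infty,\ x_\tau\in W_\psi\},\qquad E_-=\{\tau<\infty,\ x_\tau\notin W_\psi\cup V\}.$$

Both are determined by the algorithm's internal randomness and the observations before $\tau$. Correctness for $J_0$ gives $\mathbb P_0(E_+\cup E_-)\ge1-\delta$, so we can choose a sign with $\mathbb P_0(E_\pm)\ge1/3$. On $E_-$, the point $x_\tau$ is the output. Lemma A.3 therefore gives $\mathbb P_\pm(E_\pm)\le\delta$ for either sign.

We apply the usual change of measure [17]. Let $\mathcal L$ be the log-likelihood ratio of $J_0$ to $J^\pm$ for the observations before $\tau$. Then

$$\mathbb E_0[e^{-\mathcal L};E_\pm]\le\delta,\qquad\mathbb E_0[e^{-\mathcal L};E_\pm^c]\le1 .$$

Jensen's inequality on these two events gives

$$\mathbb E_0\mathcal L\ge\tfrac13\log(1/\delta)-\log2\ge\tfrac16\log(1/\delta).$$

Before $\tau$, the differences between the two costs are bounded as in Lemma A.3(i). Optional stopping therefore gives

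$$\mathbb E_0\mathcal L=\mathbb E_0\sum_{t<\tau}\frac{(J^\pm-J_0)(x_t)^2}{2\sigma^2}\le\frac{8\epsilon^2}{\sigma^2}\,\mathbb E_0\sum_{t<\tau}\psi(x_t)^4 .$$

Consequently, for every $\psi\in\Psi$,

$$\mathbb E_0\sum_{t\le N}\psi(x_t)^4\,\mathbf 1\{|\psi(x_t)|<1,\ J_0(x_t)\le1\}\ \ge\ \frac{\sigma^2\log(1/\delta)}{48\epsilon^2}.$$

Sum over $\psi$. Lemma A.2 bounds the left side by $C_d\,\mathbb E_0N$, and (11) completes the proof. ∎

### C. Proof of Corollary 5.2

Let $n=2^{H-4}$, and use the construction above with $d=1$ and horizon parameter $H'=32n$. Each perturbation is $\psi=\omega(y(x))$ with $y$ quadratic.

Keep one constant state and three further states. In one step, set $(a,b,c)=(y(x),1,y(x))$. Then repeat

$$(a,b,c)\leftarrow(2a^2-1,\ ab,\ c^2).$$

The identities $T_{2k}=2T_k^2-1$ and $U_{2k-1}=2T_kU_{k-1}$ show that after $H-4$ repetitions the state is $(T_n(y),\,U_{n-1}(y)/n,\,y^n)$. Two more steps compute $\psi=bc$ and $\psi^2$.

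Thus $J_0$ and all the costs $J^\pm$ are $H$-step costs of quadratic systems. The proof of Theorem 3.3 applies with $H'=2^{H+1}$ and $\Lambda=H'\log(1/r)$, and gives the stated bound. ∎
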